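# Multilevel Trust-Region Algorithms on Linear Constraints: Exponentially Many Sweeps at Every Condition Number Above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel algorithms of Alexandrov and Dennis sweep through $M$ blocks of constraints and give each block its own trust region. If the constraints are linear and no trust region is active, one sweep satisfies them. This paper counts the sweeps when the trust regions are active. We consider linear constraints of full rank, truncated minimum norm substeps, and a fixed radius common to all blocks.

Without a restriction on conditioning, the worst case is given by an exact formula. A starting point barely more than one radius from feasibility can cost $2^{M-1}+1$ sweeps. Good conditioning does not remove this growth. For condition numbers at most $\kappa$, the worst-case cost relative to the one-block method is $e^{(\chi(\kappa)+o(1))M}$, and $\chi(\kappa)>0$ for every $\kappa>1$. The exponent tends to $\ln 2$ as $\kappa\to\infty$, and

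$$\chi(\kappa)=\exp\Big(-\frac{\pi^2/2+o(1)}{\ln\kappa}\Big)\qquad\text{as }\kappa\downarrow1 .$$

The lower bounds use one equation per block. For such partitions we also prove that the equations can always be reordered so that the relative cost is bounded by a function of $\kappa$ alone.

**Key words.** multilevel algorithms, trust region, Brown–Brent methods, worst-case complexity, Cholesky factor, matrix paving

**AMS subject classifications.** 65K05, 90C60, 65F35

## 1. Introduction

We study the multilevel class MAESTRO of Alexandrov and Dennis [3] on the simplest problem to which it applies:

$$\textbf{Problem LEQ:}\quad\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & C(x)\equiv Ax-b=0,\end{cases}$$

where $A\in\Re^{m\times n}$ has full row rank and is divided into row blocks $A_1,\dots,A_M$. An iteration is a sweep through the blocks. The $k$-th substep reduces the residual of block $k$, leaves the earlier blocks undisturbed, and has length at most $\delta$.

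It is observed in [3, §§1, 3.1] that on a linear system the procedure is a direct solver and finishes in one iteration. This is so as long as no substep is shortened. Suppose instead that the starting point lies at a distance $d>\delta$ from the feasible set. With a single block, the method needs $\lceil d/\delta\rceil$ iterations. *How many does it need with $M$ blocks?*

For truncated minimum norm substeps and a fixed radius, the answer has four parts.

- The worst case doubles with every block, and we find it exactly (Theorem 3.1).
- The growth occurs on small, well-conditioned problems. There is a banded integer system of 201 equations, with condition number at most 54 and $d=7\delta$, that needs more than $3\cdot10^{12}$ sweeps (Corollary 3.4).
- The growth is exponential under every bound $\kappa>1$ on the condition number, although it is absent at $\kappa=1$. We determine the exponent as $\kappa\downarrow1$ up to a power of $\ln\kappa$ (Theorem 4.6). The main tool is an exact simulation of the sweeps on a triangular system by the sweeps on a nearly orthogonal one (Lemma 4.2).
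- If the blocks are single equations, some ordering, which depends only on $A$, needs $O_\kappa(d/\delta)$ sweeps whatever the value of $M$ (Theorem 5.5). This fails for large blocks (Proposition 5.6).

The lower bounds at bounded condition number hold for every sequence of radii bounded by $\delta$. The algorithm of [3] imposes such a bound, and we examine separately what happens without it.

The sweeps descend from the methods of Brown [5] and Brent [4]; see [9] for later developments. The global analyses in [2, 3] are qualitative, and they treat $M$ as a constant. Complexity bounds for equality constrained optimization, such as [6, 7, 10], concern methods that linearize all constraints together. We know of no earlier bound, upper or lower, of the kind proved here. Our examples play the part that the Klee–Minty cube [13] plays for the simplex method.

Several tools come from elsewhere. A sweep turns out to be an implicit Euler step for a relay system, a scheme studied by Acary and Brogliato [1]. Large transients in cascades are known in control as peaking [19]. Lemma 4.4 uses a Lyapunov function of Persidskii type [12], and Lemma 5.1 rests on a discrete form of Megretski's bound $\sqrt2$ for the gain of a rate limiter [16]. The logarithmic sensitivity of the Cholesky factor is known [8], as is the constant $1/\pi$ for triangular truncation [15]. Oswald and Zhou [17], following a suggestion of Kashin, used the Kadison–Singer theorem [14] recursively to find good orderings for SOR. We adapt their recursion to Schur complements, which change with the ordering.

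Section 2 puts the sweep in a reduced form. Section 3 gives the exact worst case and defines the growth exponent. Section 4 treats nearly orthogonal constraints, and Section 5 treats orderings. Section 6 discusses unbounded radii, and Section 7 concludes.

## 2. Sweeps on linear constraints

### 2.1. The statement of the algorithm

Let $\operatorname{cut}_\delta(s)=s$ if $\|s\|\le\delta$, and $\operatorname{cut}_\delta(s)=\delta s/\|s\|$ otherwise. We use the truncated minimum norm substeps of [3, §3.4.1].

ALGORITHM 2.1. **One sweep from $x$ with radius $\delta$**

> Set $y_0=x$
> **do** $k=1,M$
>   let $\bar s_k$ be the minimum norm solution of $A_ks=-C_k(y_{k-1})$, $A_js=0$ for $j<k$
>   $y_k=y_{k-1}+\operatorname{cut}_\delta(\bar s_k)$
> **end do**
> $x^+=y_M+s_{M+1}$, where $As_{M+1}=0$

The last substep serves the objective and does not affect the constraints. Substep $k$ is *truncated* if $\|\bar s_k\|>\delta$. The point $x^+$ is feasible if and only if no substep is truncated.

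This is all that remains of the complete method (Variant I of [3]) when $f$ is zero, or is quadratic and its exact Hessian is used. In that case the model of the merit function is exact. At an infeasible iterate the predicted reduction is positive, by [3, Lemma 3.5] applied from the first violated block onward. Hence every step is accepted with ratio one, and the radius is multiplied by $\gamma_2>1$ until it reaches $\delta_{max}$. A run that starts with $\delta=\delta_{max}$ has a constant radius.

### 2.2. Assumptions and notation

Sweep $i$ leads from $x_{i-1}$ to $x_i$ and uses one radius $\delta_i>0$ for all blocks. We put $\tau_i=\delta_1+\dots+\delta_i$ and assume that $\tau_i\to\infty$. **Unless other radii are mentioned, $\delta_i=\delta$ for all $i$.**

Let $T$ be the least $i\ge1$ with $C(x_i)=0$. Let $d$ be the distance from $x_0$ to the feasible set, and let $\bar d=\max\{1,d/\delta\}$. For $M=1$ we have $T=\lceil\bar d\rceil$. The cost of partitioning is therefore measured by

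$$W(M,\kappa)=\sup T/\bar d .$$

The supremum is over all systems with at most $M$ blocks of any sizes and with $\kappa(A)\le\kappa$, and over all $x_0$ and $\delta$. Here $\kappa(A)$ is the ratio of the extreme singular values.

Unmarked norms are $\ell_2$ norms, and $\Gamma$ denotes absolute constants. A block is *scalar* if it is a single equation.

### 2.3. The reduced form

Write $A=LQ$, where $L$ is the Cholesky factor of $AA^T$ and $Q$ has orthonormal rows. Let $D$ be the block diagonal part of $L$, and define

$$B=D^{-1}L=I-N,\qquad z=L^{-1}C(x).$$

Then $N$ is strictly block lower triangular, and $\|z\|$ is the distance from $x$ to the feasible set.

Since $\bar s_k=-Q_k^TL_{kk}^{-1}C_k(y_{k-1})$, a sweep acts by

$$z_k^+=z_k+\operatorname{cut}_\delta(u_k-z_k),\qquad u=Nz^+. \tag{2.1}$$

Thus block $k$ moves by at most $\delta$ toward a *target* $u_k$, which is set by the new values of the earlier blocks. We write $z(i)$ for the state after sweep $i$. Two consequences of (2.1) will be used often. Once $z_1,\dots,z_k$ all vanish, they remain zero. If $\|z_k\|\le\delta$ for all $k$, then $z^+=0$.

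A principal submatrix of $L$ on consecutive indices has as its inverse the corresponding submatrix of $L^{-1}$. Its singular values therefore lie between the extreme singular values of $A$. In particular, $\|B^{\pm1}\|\le\kappa(A)$.

LEMMA 2.2. *Given $z$ and $z^+$, put $v=z-z^+$ and $r^+=Bz^+$. A sweep takes $z$ to $z^+$ if and only if, for every $k$,*

$$\|v_k\|\le\delta,\qquad\text{and}\qquad v_k=\delta\,r_k^+/\|r_k^+\|\ \text{ whenever } r_k^+\ne0 .$$

*Proof.* We have $z_k-u_k=v_k+r_k^+$. So (2.1) reads $v_k=\operatorname{cut}_\delta(v_k+r_k^+)$, which is the stated condition. Because $u_k$ involves only earlier blocks, (2.1) has exactly one solution. □

Our examples with scalar blocks have $b=0$ and $A$ unit lower triangular, so that $B=A$ and $z=x$. On these systems the Cauchy step, the minimum norm solution of the trust-region subproblem, and the truncated block-linearly feasible substep of [3] all coincide with the substep above. Moreover, a truncated substep has $|C_k(y_{k-1})|>\delta_i$. The stopping test [3, (3.10)], with a tolerance no larger than the radii, thus cannot end such a run before sweep $T$.

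## 3. Exponential growth

### 3.1. The exact worst case

Let $d_k=\|z_k(0)\|$. This is the length of the $k$-th substep of an untruncated sweep from $x_0$, and $\sum d_k^2=d^2$.

THEOREM 3.1. *Let $n_k=\max\{1,\lceil d_k/\delta\rceil\}$. Then*

$$T\le1+\sum_{k=1}^M2^{M-k}(n_k-1). \tag{3.1}$$

*For any positive $d_1,\dots,d_M$, equality holds for some bidiagonal system with scalar blocks. In particular, $T=1$ whenever $d\le\delta$, while every $d>\delta$ admits a system with $T\ge2^{M-1}+1$.*

*Proof.* Let $T_0=1$, and let $T_k$ be the least $i\ge1$ with $z_1(i)=\dots=z_k(i)=0$. From sweep $T_{k-1}$ onward, the target of block $k$ is zero. Just before that sweep,

$$\|z_k\|\le d_k+(T_{k-1}-1)\delta .$$

Hence $n_k+T_{k-1}-1$ further sweeps bring $z_k$ to zero. This gives

$$T_k-1\le2(T_{k-1}-1)+(n_k-1), \tag{3.2}$$

and (3.1) follows.

For equality, take the equations $z_1=0$ and $z_k-K_kz_{k-1}=0$ for $k\ge2$, with $z_k(0)=d_k$. Suppose that $z_{k-1}(i)>0$ for all $i<T_{k-1}$, as is true for $k=2$. Choose $K_k$ so large that $K_kz_{k-1}(i)\ge d_k+i\delta$ for these $i$. Then $z_k$ rises by $\delta$ in each of the first $T_{k-1}-1$ sweeps. Afterward it falls by $\delta$ per sweep, and it stays positive until it reaches zero. So (3.2) is an equality, and the induction continues. □

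It follows that $W(M,\kappa)\le2^{M+1}$ for every $\kappa$.

### 3.2. Well-conditioned chains

The extremal systems just constructed are badly conditioned. The next construction repairs this by letting a variable be driven by the *residual* of the preceding equation.

Fix $K\ge4$ and put $\lambda=2K/(K+2)\ge4/3$. A *chain* consists of the equation $w_0=0$, followed by links $j=1,\dots,J$. Each link is of one of two kinds:

$$\begin{aligned}&\text{simple:}&&w_j-Kw_{j-1}=0;\\ &\text{double:}&&\xi_j-Kw_{j-1}=0,\qquad w_j+\xi_j-Kw_{j-1}=0 .\end{aligned}$$

The blocks are scalar, and equations and unknowns are taken in order of appearance. All unknowns other than $w_0$ start at zero.

LEMMA 3.2. *Let the radii be arbitrary. Suppose that $w_{j-1}(i)\ge\min\{\tau_i,h-\tau_i\}$ for all $i$, and let $\tau_l\le\lambda h/2$. Then $w_j(l)=\tau_l$, and $w_j(i)\ge\min\{\tau_i,2\tau_l-\tau_i\}$ for all $i$.*

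*Proof.* In a double link, $|\xi_j(i)|\le\tau_i$. For either kind of link, the target of $w_j$ in sweep $i$ is therefore at least

$$K\min\{\tau_i,h-\tau_i\}-\tau_i .$$

This is at least $\tau_i$ when $\tau_i\le Kh/(K+2)=\lambda h/2$. By induction on $i$, we get $w_j(i)=\tau_i$ for $i\le l$. For $i>l$, the bound on the substeps gives $w_j(i)\ge\tau_l-(\tau_i-\tau_l)$. □

THEOREM 3.3. *Start a chain with $J\ge1$ links at $w_0=7\delta$. For any radii $\delta_i\le\delta$ we have $T>\lambda^J$, and some iterate is farther than $\lambda^J\delta/2$ from the solution.*

*Proof.* Put $h_j=(\lambda^j+6)\delta$. We claim that $w_j(i)\ge\min\{\tau_i,h_j-\tau_i\}$ for all $i$. This holds for $j=0$.

Assume it for $j-1$, and let $l$ be the last index with $\tau_l\le\lambda h_{j-1}/2$. Since $6\lambda\ge8$,

$$2\tau_l>\lambda h_{j-1}-2\delta\ge h_j .$$

Lemma 3.2 gives the claim for $j$, together with $w_j(l)>h_j/2$. Finally, for $1\le i\le\lambda^J$ we have $0<\tau_i<h_J$, and so $w_J(i)>0$. □

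Let $B$ be the matrix of a chain. Denote by $r[w_j]$ and $r[\xi_j]$ the residuals of the equations that introduce $w_j$ and $\xi_j$. In a double link,

$$w_j=r[w_j]-r[\xi_j],\qquad \xi_j=r[\xi_j]+Kw_{j-1}. \tag{3.3}$$

The first identity involves no earlier variable. Consequently, if every $q$-th link is double, then $B$ and $B^{-1}$ have bandwidths and entries bounded in terms of $K$ and $q$. So $\kappa(B)$ is bounded independently of $J$.

COROLLARY 3.4. *Let $K=4$ and let all links be double. The chain has $M=2J+1$ equations, and*

$$\|B\|_\infty\le6,\qquad\|B^{\pm1}\|\le\sqrt{54},\qquad\|B^{-1}-I\|<7 .$$

*Thus $\kappa(B)\le54$. From the starting point above, $d=7\delta$ and $T>(4/3)^J$.*

*Proof.* Use $\|X\|^2\le\|X\|_\infty\|X\|_1$. The absolute row and column sums of $B$ are at most 6 and 9. By (3.3), they are at most 9 and 6 for $B^{-1}$, and at most 8 and 5 for $B^{-1}-I$. Now apply Theorem 3.3. □

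The example quoted in the introduction is the case $J=100$.

### 3.3. The growth exponent

PROPOSITION 3.5. *The limit $\chi(\kappa)=\lim_{M\to\infty}M^{-1}\ln W(M,\kappa)$ exists, and for every integer $p\ge1$,*

$$\chi(\kappa)\le p^{-1}\ln\big(3\sqrt p\,W(p,\kappa)\big). \tag{3.4}$$

*The function $\chi$ is nondecreasing, $\chi(1)=0$, and $\chi(\kappa)\to\ln2$ as $\kappa\to\infty$.*

*Proof.* Fix $\kappa$ and omit it from the notation. Consider a system with $M+p$ blocks. The first $M$ blocks evolve by themselves, and they vanish after $T'\le W(M)\bar d$ sweeps. At that time the remaining part of $z$ has norm at most

$$d+\sqrt p\,\delta T'\le2\sqrt p\,W(M)\bar d\,\delta .$$

From then on it follows (2.1) for the trailing submatrix of $L$, whose condition number is at most $\kappa$. Therefore

$$W(M+p)\le3\sqrt p\,W(p)\,W(M).$$

Iterating, and using that $W$ is nondecreasing in $M$, we obtain (3.4) with the upper limit in place of $\chi$. Taking the lower limit over $p$ shows that the limit exists.

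Monotonicity in $\kappa$ is clear. If $\kappa=1$, then $N=0$ and $T\le\lceil\bar d\rceil$. Theorem 3.1 gives $\chi\le\ln2$. A chain in which every $q$-th link is double has at most $1+J+J/q$ equations. Hence $\chi(\kappa)\ge\frac q{q+1}\ln\lambda$ for all large $\kappa$. Now let $K$ and $q$ grow. □

## 4. Nearly orthogonal constraints

Throughout this section $\kappa=e^\epsilon$, with $0<\epsilon\le1$. Both bounds on $\chi$ come from one fact. With $p$ blocks, the Cholesky factor can turn a vector through an angle of about $(\epsilon/\pi)\ln p$, and through no more. This is a right angle when $\ln p\approx\pi^2/(2\epsilon)$.

### 4.1. An amplifier

We first construct a nearly orthogonal triangular matrix that maps a long vector with small entries onto a prescribed smaller set of coordinates, with prescribed signs.

LEMMA 4.1. *Let $\alpha>0$ and $\beta\ge1$, and let $R$ be a positive integer. Put $q=\lceil e^{\pi/(2\alpha)}\rceil$. There are an integer $g\le18\beta^2R^3q$, a unit lower triangular matrix $U$ of order $g$, and vectors $c,a\in\Re^g$ with disjoint supports, such that*

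1. *$\kappa(U)\le e^{\pi\alpha}$;*
2. *$c$ is a nonzero vector of zeros and ones, $\|a\|_\infty\le1/\beta$, and $\|a\|=R\|c\|$;*
3. *$U(c+a)$ is nonnegative and vanishes outside the support of $c$.*

*Proof.* Let $p=6Rq$, and index coordinates by $0,\dots,p-1$. For $0\le\theta\le\alpha$, let $H$ have entries $\theta/(i-j)$ for $i>j$, and zeros elsewhere. Since $H$ is nilpotent, $\tan H$ and $\sec H$ are defined by finite Taylor sums. The entries of $H$ and the Taylor coefficients are nonnegative, so both matrices have nonnegative entries. Put $\hat a=(\tan H)\mathbf 1$, where $\mathbf 1$ is the vector of ones.

*Choice of $\theta$.* For odd $l$, the coefficient of $t^l$ in $\tan t$ is

$$2\Big(\frac2\pi\Big)^{l+1}\sum_{k\text{ odd}}k^{-l-1}\ \ge\ \frac4\pi\Big(\frac2\pi\Big)^l .$$

Take $\theta=\alpha$ for the moment. We have $\frac{2\alpha}\pi\sum_{k=1}^q\frac1k\ge1$. By induction on $l$, the $i$-th entry of $(2H/\pi)^l\mathbf 1$ is therefore at least 1 whenever $i\ge lq$.

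Summing over the $R$ odd values $l<2R$ gives $\hat a_i\ge4R/\pi$ for all $i\ge2Rq$. These are two thirds of the indices, so

$$\|\hat a\|^2\ge\frac{32}{3\pi^2}R^2p>R^2p .$$

For $\theta=0$ we have $\hat a=0$. By continuity, we can fix $\theta\le\alpha$ so that $\|\hat a\|^2=R^2p$.

*A matrix of order $2p$.* Define

$$\hat U=\exp\begin{bmatrix}0&H\\-H&0\end{bmatrix}=\begin{bmatrix}\cos H&\sin H\\-\sin H&\cos H\end{bmatrix},\qquad\text{so that}\qquad\hat U\begin{bmatrix}\mathbf 1\\\hat a\end{bmatrix}=\begin{bmatrix}(\sec H)\mathbf 1\\0\end{bmatrix}.$$

Hilbert's inequality [11] says that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. The symmetric part of the exponent thus has norm $\frac12\|H-H^T\|\le\pi\alpha/2$. Hence $\|\hat U^{\pm1}\|\le e^{\pi\alpha/2}$.

Now interleave the two halves of the coordinates. The exponent becomes strictly lower triangular, so $\hat U$ becomes unit lower triangular.

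*Splitting the large entries.* Replace the $i$-th coordinate of the second half by $\max\{1,\lceil\beta^2\hat a_i^2\rceil\}$ consecutive copies, and keep one copy of each coordinate of the first half. The new dimension is

$$g\le2p+\beta^2R^2p\le18\beta^2R^3q .$$

Let $V$ be the isometry that sends each old basis vector to the normalized indicator of its copies. Set

$$U=I+V(\hat U-I)V^T,\qquad c=V\begin{bmatrix}\mathbf 1\\0\end{bmatrix},\qquad a=V\begin{bmatrix}0\\\hat a\end{bmatrix}.$$

Because $\hat U-I$ is strictly lower triangular, $U$ is unit lower triangular. It is orthogonally similar to $\hat U\oplus I$, and $UV=V\hat U$. The three properties follow. □

### 4.2. Simulation of a triangular system

LEMMA 4.2. *For $\beta\ge1$ and $0<\epsilon\le1$ there is an integer $g\le\Gamma\beta^5\epsilon^{-6}e^{\pi^2/(2\epsilon)}$ with the following property. Let $B$ be unit lower triangular, of any order $m$, with $\|B\|_\infty\le\beta$ and $\|B^{-1}-I\|\le\beta$. Then there are a unit lower triangular matrix $\tilde B$ of order $gm$ and a linear map $F$ such that*

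$$\kappa(\tilde B)\le e^\epsilon,\qquad\|z\|\le\|Fz\|\le\sqrt g\,(1+\|B\|)\|z\|\quad\text{for all }z .$$

*Moreover, with scalar blocks and any radius, if a sweep for $B$ takes $z$ to $z^+$, then a sweep for $\tilde B$ takes $Fz$ to $Fz^+$.*

*Proof.* Apply Lemma 4.1 with

$$\alpha=\frac\epsilon{\pi(1+\epsilon)},\qquad R=\lceil4\beta/\epsilon^2\rceil .$$

Since $\pi/(2\alpha)=\pi^2/(2\epsilon)+\pi^2/2$, the bound on $g$ holds. Define

$$Fz=z\otimes c+Bz\otimes a,\qquad Y=(B^{-1}-I)\otimes\frac{ca^T}{\|a\|^2},\qquad\tilde B=(I\otimes U)(I-Y).$$

The bounds on $\|Fz\|$ follow from $\|Fz\|^2=\|c\|^2\|z\|^2+\|a\|^2\|Bz\|^2$.

The matrix $Y$ is strictly lower triangular, so $\tilde B$ is unit lower triangular. We have $Y^2=0$, because $a^Tc=0$, and $\|Y\|\le\beta/R\le\epsilon^2/4$. Therefore

$$\kappa(\tilde B)\le e^{\pi\alpha}(1+\epsilon^2/4)^2\le\exp\Big(\frac\epsilon{1+\epsilon}+\frac{\epsilon^2}2\Big)\le e^\epsilon .$$

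Next, $YFz=(z-Bz)\otimes c$. It follows that

$$\tilde BFz=Bz\otimes U(c+a). \tag{4.1}$$

Let a sweep for $B$ take $z$ to $z^+$, and put $v=z-z^+$ and $r^+=Bz^+$. We verify the condition of Lemma 2.2 for the pair $Fz,Fz^+$ at each coordinate $(k,l)$.

**Case 1:** $c_l=1$. The displacement is $v_k$. By (4.1), the new residual is a nonnegative multiple of $r_k^+$. The condition is inherited from the sweep for $B$.

**Case 2:** $c_l=0$. By (4.1), the new residual is zero. The displacement is $a_l(Bv)_k$, which has modulus at most $\|B\|_\infty\delta/\beta\le\delta$. □

THEOREM 4.3. *For $0<\epsilon\le1$ there is an integer $g\le\Gamma\epsilon^{-6}e^{\pi^2/(2\epsilon)}$ with the following property. For every $J\ge1$ there are a system with $(2J+1)g$ scalar blocks and condition number at most $e^\epsilon$, and a starting point with $d\le60\sqrt g\,\delta$, such that $T>(4/3)^J$ for all radii $\delta_i\le\delta$.*

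*Proof.* Apply Lemma 4.2, with $\beta=7$, to the chain of Corollary 3.4. The map $F$ is injective, so both systems need the same number of sweeps. Finally, $7(1+\sqrt{54})<60$. □

### 4.3. The upper bound

LEMMA 4.4. *Suppose that there are at most $p$ blocks, and that $v^TBv\ge\mu\|v\|^2$ for all $v$, where $\mu>0$. Then $T\le1+\sqrt p\,\|B\|d/(\mu\delta)$.*

*Proof.* Put $\Phi(z)=\sum_k\|(Bz)_k\|$ and $r=Bz$. In the notation of Lemma 2.2, we have $v_k^Tr_k\le\delta\|r_k\|$ and $v_k^Tr_k^+=\delta\|r_k^+\|$. Hence

$$\delta\big(\Phi(z)-\Phi(z^+)\big)\ge v^T(r-r^+)=v^TBv\ge\mu\|v\|^2 .$$

Each of the first $T-1$ sweeps contains a truncated substep, and so lowers $\Phi$ by at least $\mu\delta$. Initially, $\Phi\le\sqrt p\,\|B\|d$. □

We say that a nonsingular matrix $Z$ *turns by at most* $\phi$ if the angle between $v$ and $Zv$ never exceeds $\phi$. Such a bound is preserved by inversion and by orthogonal similarity, and the bounds add under products. If $\dot Z=\Theta(t)Z$ and $Z(0)=I$, then $Z(1)$ turns by at most $\int_0^1\|\Theta\|\,dt$, because $Z(t)v/\|Z(t)v\|$ has speed at most $\|\Theta(t)\|$.

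LEMMA 4.5. *If $A$ has at most $p$ blocks, of any sizes, and $\kappa(A)\le e^\epsilon$, then $B^T$ turns by at most $\epsilon\,(\pi^{-1}\ln p+2)$.*

*Proof.* For a symmetric block matrix $X$, let $\Delta(X)$ be its strictly block lower triangular part plus half of its block diagonal. Then $\Delta(X)+\Delta(X)^T=X$.

We recall the standard estimate for $\Delta$. The function

$$\Psi(\theta)=2\sum_{l=1}^{p-1}\sin l\theta+\sin p\theta=(1-\cos p\theta)\cot(\theta/2)$$

is odd, and it is nonnegative on $(0,\pi)$. Thus

$$\frac1{2\pi}\int_{-\pi}^\pi|\Psi|\le\frac4\pi\sum_{l\le p,\ l\text{ odd}}\frac1l\le\frac2\pi\ln p+\frac4\pi .$$

The $(j,k)$ block of $2\Delta(X)-X$ is

$$\operatorname{sgn}(j-k)X_{jk}=\frac1{2\pi\mathrm i}\int_{-\pi}^\pi\Psi(\theta)\,e^{\mathrm i(j-k)\theta}X_{jk}\,d\theta .$$

The matrix with blocks $e^{\mathrm i(j-k)\theta}X_{jk}$ is unitarily similar to $X$. Therefore

$$\|\Delta(X)\|\le\Big(\frac1\pi\ln p+\frac2\pi+\frac12\Big)\|X\|. \tag{4.2}$$

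Scale $A$ so that $G=AA^T$ satisfies $\|\ln G\|\le\epsilon$. This does not change $B$. Among nonsingular block lower triangular matrices, solve

$$\dot\Lambda=\Lambda\,\Delta(X),\qquad X=\Lambda^{-1}(G^t\ln G)\Lambda^{-T},\qquad\Lambda(0)=I .$$

The derivative of $\Lambda\Lambda^T$ is $G^t\ln G$, so $\Lambda\Lambda^T=G^t$. The solution therefore stays in a compact set of nonsingular matrices and exists on $[0,1]$. Since $G^{-t/2}\Lambda$ is orthogonal, $X$ is orthogonally similar to $\ln G$, and $\|X\|\le\epsilon$.

By (4.2), $\Lambda(1)^T$ turns by at most $\epsilon(\frac1\pi\ln p+\frac2\pi+\frac12)$. The block diagonal parts $\Lambda_d$ and $X_d$ satisfy $\dot\Lambda_d=\frac12\Lambda_dX_d$, so $\Lambda_d(1)^T$ turns by at most $\epsilon/2$.

Finally, $O=L^{-1}\Lambda(1)$ is orthogonal and block lower triangular, and hence block diagonal. It follows that

$$O^TB^TO=\Lambda(1)^T\Lambda_d(1)^{-T}.$$

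Adding the two angles completes the proof. □

### 4.4. The exponent near $\kappa=1$

THEOREM 4.6. *There is an absolute constant $\Gamma$ such that, for $0<\epsilon\le1$,*

$$\Gamma^{-1}\epsilon^{6}\,e^{-\pi^2/(2\epsilon)}\ \le\ \chi(e^\epsilon)\ \le\ \Gamma\,\epsilon^{-1}e^{-\pi^2/(2\epsilon)} .$$

*In particular, $\chi(\kappa)>0$ for every $\kappa>1$, and $(\ln\kappa)\ln\chi(\kappa)\to-\pi^2/2$ as $\kappa\downarrow1$. The lower bound holds with scalar blocks, and the upper bound holds for blocks of all sizes.*

*Proof.* Theorem 4.3 gives $\chi(e^\epsilon)\ge\ln(4/3)/(2g)$, which is the lower bound.

For the upper bound we may assume $\epsilon\le1/2$, since $\chi\le\ln2$. Put

$$p=\big\lfloor\exp\big(\pi^2/(2\epsilon)-3\pi\big)\big\rfloor\ge1 .$$

For a system with at most $p$ blocks, Lemma 4.5 shows that $B^T$ turns by at most $\pi/2-\epsilon$. Since $\|B^{-1}\|\le e^\epsilon$,

$$v^TBv\ge\sin\epsilon\,\|v\|\,\|B^Tv\|\ge e^{-\epsilon}\sin\epsilon\,\|v\|^2 .$$

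Lemma 4.4 now yields $W(p,e^\epsilon)\le1+\sqrt p\,e^{2\epsilon}/\sin\epsilon$. Thus $\ln(3\sqrt p\,W(p,e^\epsilon))=O(1/\epsilon)$, and (3.4) gives the result. □

## 5. Ordering the constraints

In this section the blocks are scalar, except in Proposition 5.6. We first give a condition under which $T$ is bounded independently of $M$. We then find an ordering that meets it.

### 5.1. A bound independent of the number of blocks

LEMMA 5.1. *Let $\Omega=\operatorname{diag}(\omega_k)$, with $1\le\omega_k\le\omega$. If $\|\Omega^{1/2}N\Omega^{-1/2}\|\le1/2$, then $T\le3\omega^{1/3}\bar d$.*

*Proof.* We claim that every substep satisfies

$$|z_k^+|^3-|z_k|^3\le3\delta\big(2u_k^2-|z_k^+|^2\big). \tag{5.1}$$

If $|z_k^+|\le|u_k|$, then by convexity the left side is at most $3\delta|z_k^+|^2$, and (5.1) holds. If $|z_k^+|>|u_k|$, then $r_k^+=z_k^+-u_k$ has the sign of $z_k^+$. Lemma 2.2 gives $|z_k|=|z_k^+|+\delta$, so the left side is at most $-3\delta|z_k^+|^2$. This proves the claim.

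Put $\varphi=(\sum\omega_k|z_k|^3)^{1/3}$, and define $\varphi_+$ likewise from $z^+$. By hypothesis, $\sum\omega_ku_k^2\le\frac14\sum\omega_k|z_k^+|^2$. Also $\varphi_+^2\le\sum\omega_k|z_k^+|^2$, because $\omega_k\ge1$. Summing (5.1) with the weights $\omega_k$ gives

$$\varphi_+^3+\tfrac32\delta\varphi_+^2\le\varphi^3 .$$

If $\varphi_+\ge\delta$, the left side exceeds $(\varphi_++\delta/3)^3$. So $\varphi$ falls by at least $\delta/3$ in every sweep that leaves it at or above $\delta$. Once $\varphi<\delta$, all $|z_k|<\delta$, and the next sweep is the last. Hence $T\le\max\{1,3\varphi(0)/\delta\}$, and $\varphi(0)\le\omega^{1/3}d$. □

### 5.2. Paving the Schur complements

We use the following quantitative form of the theorem of Marcus, Spielman, and Srivastava [14]. It is the case of two matrices in Ravichandran and Srivastava [18, Theorem 1].

THEOREM 5.2. *Let two Hermitian matrices of the same order have zero diagonal and norm at most one, and let $0<\theta<1$. The indices can be partitioned into at most $36/\theta^2$ sets so that, on each set, both principal submatrices have largest eigenvalue less than $\theta$.*

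Fix $\kappa$, and put $\theta=1/(12\kappa^2)$ and $\nu=\lceil36/\theta^2\rceil$. Call a symmetric matrix *$\eta$-flat* if its spectrum lies in $[1,1+\eta]$. The next lemma halves $\eta$ on each part of a bounded partition, whichever other indices have been eliminated.

LEMMA 5.3. *Let $G$ be $\eta$-flat and of order at least two, with $1+\eta\le\kappa^2$. There is a partition of the indices into at least two and at most $\nu$ nonempty sets with the following property. For each set $\mathcal I$ of the partition, and each index set $\mathcal P$ disjoint from $\mathcal I$, the Schur complement*

$$S=G_{\mathcal I\mathcal I}-G_{\mathcal I\mathcal P}G_{\mathcal P\mathcal P}^{-1}G_{\mathcal P\mathcal I}$$

*becomes $(\eta/2)$-flat after a symmetric scaling by a positive diagonal matrix.*

*Proof.* The off-diagonal parts of $G$ and $G^{-1}$ have norms at most $\eta$ and $\eta/(1+\eta)$. Their diagonal entries are at least $1$ and $1/(1+\eta)$, respectively. Theorem 5.2 therefore gives a partition with

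$$G_{\mathcal I\mathcal I}\preceq(1+\theta\eta)\operatorname{diag}(G_{ii})_{i\in\mathcal I},\qquad(G^{-1})_{\mathcal I\mathcal I}\preceq(1+\theta\eta)\operatorname{diag}\big((G^{-1})_{ii}\big)_{i\in\mathcal I}.$$

These inequalities pass to subsets, so we may assume that there are at least two sets.

The quadratic form of $S$ is obtained by minimizing that of $G$ over the coordinates in $\mathcal P$, with the coordinates outside $\mathcal I\cup\mathcal P$ held at zero. Comparing with the empty and the largest choice of $\mathcal P$ gives

$$\big((G^{-1})_{\mathcal I\mathcal I}\big)^{-1}\preceq S\preceq G_{\mathcal I\mathcal I}.$$

By the Kantorovich inequality,

$$G_{ii}(G^{-1})_{ii}\le\frac{(2+\eta)^2}{4(1+\eta)}\le1+\frac\eta4 .$$

With $E=\operatorname{diag}(G_{ii})_{i\in\mathcal I}$, we conclude that

$$\frac E{(1+\theta\eta)(1+\eta/4)}\preceq S\preceq(1+\theta\eta)E .$$

The ratio of the two bounds is at most

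$$(1+3\theta\eta)(1+\eta/4)\le1+\eta/4+3\theta\eta\kappa^2=1+\eta/2 .$$

This proves the lemma. □

For a positive definite $G$, let $B(G)$ be its Cholesky factor with the rows scaled to give a unit diagonal. A symmetric positive diagonal scaling of $G$ does not change $B(G)$.

LEMMA 5.4. *Let $G$ be $\eta$-flat, with $1+\eta\le\kappa^2$. After a suitable symmetric permutation of $G$, the following holds for every $l\ge0$. The indices split into at most $\nu^l$ intervals, and on each of them the diagonal block of $B(G)-I$ has norm at most $2^{-l}\eta\sqrt\nu$.*

*Proof.* We use induction on the order, the case of order one being trivial. List the sets $\mathcal I_1,\mathcal I_2,\dots$ of Lemma 5.3 one after another. Let $S_t$ be the Schur complement for $\mathcal I=\mathcal I_t$ and $\mathcal P=\mathcal I_1\cup\dots\cup\mathcal I_{t-1}$. It does not depend on the order within the earlier sets.

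The $t$-th diagonal block $L_t$ of the Cholesky factor $L$ of $G$ is the Cholesky factor of $S_t$. So the $t$-th diagonal block of $B(G)$ is $B(S_t)$. Order each $\mathcal I_t$ by the induction hypothesis, applied with $\eta/2$ to the scaled $S_t$. This proves the assertion for all $l\ge1$. It also shows that $\|B(S_t)-I\|\le\eta\sqrt\nu/2$.

It remains to treat $l=0$. The part of $L$ below $L_t$ equals $S'L_t^{-T}$, where $S'$ is an off-diagonal block of the full Schur complement of $G_{\mathcal P\mathcal P}$ in $G$. That Schur complement is $\eta$-flat, so $\|S'\|\le\eta/2$. Also $\|L_t^{-1}\|\le1$, and the diagonal entries of $L$ are at least one.

Hence each of the at most $\nu$ block columns of $B(G)$ has norm at most $\eta/2$ below the diagonal blocks. Together they have norm at most $\eta\sqrt\nu/2$. Adding the block diagonal part gives $\|B(G)-I\|\le\eta\sqrt\nu$. □

### 5.3. Existence of a good ordering

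THEOREM 5.5. *For every $\kappa\ge1$ there is a constant $\Gamma_\kappa$ with the following property. If $A$ has full row rank and $\kappa(A)\le\kappa$, then its rows can be ordered so that, with scalar blocks and a constant radius,*

$$T\le\Gamma_\kappa\max\{1,d/\delta\}$$

*for all $b$, $x_0$, and $\delta$.*

*Proof.* Scale $A$ so that $AA^T$ is $\eta$-flat with $\eta=\kappa^2-1$, and take the ordering of Lemma 5.4. Choose $l$, depending only on $\kappa$, with $2^{-l}\eta\sqrt\nu\le1/4$. We obtain $s\le\nu^l$ intervals on which the diagonal blocks of $N$ have norm at most $1/4$.

Let $\vartheta=1/(5\kappa)$, and put $\omega_k=\vartheta^{-2(s-t)}$ for $k$ in the $t$-th interval. Partition $N$ according to the intervals. Its $j$-th block subdiagonal has norm at most $\|B\|\le\kappa$, and in $\Omega^{1/2}N\Omega^{-1/2}$ this subdiagonal is multiplied by $\vartheta^j$. Therefore

$$\|\Omega^{1/2}N\Omega^{-1/2}\|\le\frac14+\frac{\kappa\vartheta}{1-\vartheta}\le\frac12 .$$

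Lemma 5.1 applies with $\omega=(5\kappa)^{2\nu^l}$. □

The restriction to scalar blocks cannot simply be dropped.

PROPOSITION 5.6. *Suppose that a system with $M$ scalar blocks needs $T$ sweeps from a point at distance $d$. Then there is a system with the same condition number and $M$ blocks of size $M!$ such that, in every order of the blocks, some point at distance $d$ needs $T$ sweeps.*

*Proof.* For each permutation $\sigma$, take a copy of the given system in variables of its own, and put its $k$-th equation into block $\sigma(k)$. Suppose that the blocks are processed in the order $\sigma(1),\dots,\sigma(M)$. Start the copy belonging to $\sigma$ at the given point, and start all other copies at feasible points. The minimum norm substeps vanish on the other copies, so the original run is reproduced. □

## 6. Radii without an upper bound

If $\delta_{max}$ is removed from the algorithm of [3], the radii on a linear problem grow geometrically. The outcome then depends on the expansion factor.

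PROPOSITION 6.1. *Let $\delta_i=\gamma^{i-1}\delta_1$.*

1. *If $\gamma>2$, then $T\le i$ as soon as $\delta_i\ge d(\gamma-1)/(\gamma-2)$, for every system and every $M$.*
2. *Let $1<\gamma<2$ and $\kappa>1$. There are constants $g$ and $\Gamma'$, depending only on $\gamma$ and $\kappa$, with the following property. For every $J\ge1$, some system with $(2J+1)g$ scalar blocks and condition number at most $\kappa$ has a run with $d\le\Gamma'\delta_1$ that reaches a distance of at least $\gamma^J\delta_1$ from the solution.*

*Proof.* For the first part, before sweep $i$ every block satisfies

$$\|z_k\|\le d+\tau_{i-1}\le d+\delta_i/(\gamma-1)\le\delta_i .$$

For the second part, choose $K\ge4$ with $\lambda>\gamma$. Since $\tau_{i+1}=\gamma\tau_i+\delta_1$, there is an index $l\ge1$ such that $\tau_{i+1}\le\lambda\tau_i$ for all $i\ge l$. Start a chain of double links at $w_0=2\tau_l$. Repeated use of Lemma 3.2, with $h=2\tau_{l+j-1}$ at link $j$, gives

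$$w_J(l+J)=\tau_{l+J}\ge\gamma^J\delta_1 .$$

By (3.3), the hypotheses of Lemma 4.2 hold with a $\beta$ that depends only on $K$, and $\|B\|$ is bounded in terms of $K$. Apply that lemma with $\epsilon=\min\{1,\ln\kappa\}$. □

## 7. Concluding remarks

With a bounded radius, dividing linear constraints into blocks can multiply the number of iterations by a factor exponential in the number of blocks. No bound $\kappa>1$ on the condition number prevents this. These results are consistent with the convergence theory of [3]. They show that a quantitative version of that theory, covering the whole class, must depend exponentially on $M$. The examples for $\kappa$ near one are necessarily very large, by the upper bound of Section 4, whereas those of Corollary 3.4 are small.

The cause is that one radius pays both for progress on a block and for undoing the disturbance from earlier substeps. For linear constraints the two can be separated. Let block $k$ first restore $C_k$ to its value at the start of the sweep by an untruncated minimum norm substep, and only then take its truncated substep. Each $\|(Bz)_k\|$ then falls by $\delta$ per sweep until it vanishes, so $T\le\max\{1,\lceil\kappa(A)d/\delta\rceil\}$ in every order. The total constraint step has length at most $\kappa(A)\sqrt M\,\delta$. This modification lies outside the class of [3], and we have not analyzed it for nonlinear constraints.

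Several questions remain. Theorem 5.5 is an existence result with a very large constant, and we do not know whether a random ordering performs comparably. The power of $\ln\kappa$ in Theorem 4.6 is undetermined. Proposition 6.1 does not cover the expansion factor $\gamma=2$.
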